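# Take proximal steps simultaneously, stabilize sooner: Round complexity of stable convex learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods minimize a smooth convex empirical risk to error $\epsilon$ with $O(1/\sqrt\epsilon)$ gradients. The known accelerated methods that also have the optimal uniform stability $O(1/(\epsilon n))$ on $n$ samples carry a logarithmic overhead, and Attia and Koren (2022) asked whether it can be removed. In this paper, we show that an overhead is unavoidable and determine its size in rounds of gradient queries: optimal stability takes $\Theta(\min\{\sqrt{\log(\epsilon n)/\epsilon},\,1/\epsilon\})$ rounds. Both bounds come from the stability analysis of minimax learners. For the upper bound, we solve all steps of a non-expansive proximal point trajectory simultaneously. For the lower bound, we construct a convex function on which the difference between two runs follows the rotating dynamics of a zero-sum game. The lower bound covers every randomized algorithm that queries the empirical risk and its gradient, whether sequentially or in parallel.

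## 1 Introduction

Uniform stability (Bousquet and Elisseeff, 2002) is the main tool for proving dimension-free generalization bounds for optimizers of an empirical risk. A learner with optimization error $\epsilon$ and stability $\gamma$ has expected excess risk at most $\epsilon+\gamma$. For smooth convex losses, the best stability compatible with error $\epsilon$ is of order $1/(\epsilon n)$. Gradient descent attains it in $O(1/\epsilon)$ steps (Hardt et al., 2016). Nesterov's method needs only $O(1/\sqrt\epsilon)$ steps, but it can be exponentially unstable (Attia and Koren, 2021).

It is natural to ask whether some other method has both error $O(1/T^2)$ and stability $O(T^2/n)$ after $T$ steps. The question goes back to Chen et al. (2018). Attia and Koren (2022) obtained this stability with error $O(\log^2 n/T^2)$, and left open whether the logarithmic factors can be removed. We answer this question in the negative by showing that:

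> *Stability has an unavoidable cost in optimization time. Measured in rounds of gradient queries, this cost is the square root of a logarithm.*

Our starting point is the expansivity analysis of minimax learners by Farnia and Ozdaglar (2020). They observe that in a convex concave game the proximal point method (PPM) is non-expansive, while explicit gradient steps expand because the game's vector field has complex eigenvalues. We carry both observations over to ordinary minimization.

For the upper bound, we use the stability of an exact PPM trajectory. Computing its steps one after another to high precision is slow. Non-expansiveness, however, lets each step work from an unfinished estimate of the previous one. All steps can then be solved together, and the cost of high precision is paid once.

For the lower bound, complex eigenvalues seem unavailable, since Hessians are symmetric. Stability, however, concerns the *difference* between two runs. We construct a convex function that equals the same quadratic on two nearly parallel subspaces, and whose gradient rotates the displacement between them. The argument applies at polynomial sample sizes. At the statistically relevant accuracy $\epsilon=n^{-1/2}$, it shows that optimal stability takes $\Theta(n^{1/4}\sqrt{\log n})$ rounds. The previous bounds were $\Omega(n^{1/4})$ and $O(n^{1/4}\log n)$.

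Our contributions are:

- Designing a simultaneous proximal method that attains optimal stability in fewer rounds than earlier methods,
- Embedding game dynamics in the sensitivity of a convex minimization problem,
- Proving that no learner with gradient access to the empirical risk has both error $O(1/T^2)$ and stability $O(T^2/n)$,
- Determining the trade-off between rounds, accuracy and stability at finite sample sizes.

## 2 Related Work

**Stability of accelerated methods:** Chen et al. (2018) prove $O(T^2/n)$ stability for Nesterov's method on quadratics, and Attia and Koren (2021) disprove the extension to general convex losses. Attia and Koren (2022) stabilize any optimizer by solving a regularized problem to high precision, using $O(\log n/\sqrt\epsilon)$ sequential gradients in the accelerated case. Vary et al. (2024) treat other norms, and Lei et al. (2026) analyze stochastic gradient descent with momentum. These works concern particular methods, whereas our lower bound concerns an oracle model.

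**Stability in minimax learning:** We build on Lemma 1 and Remark 1 of Farnia and Ozdaglar (2020), and reprove the one fact we need from them. The non-expansiveness of proximal maps is classical (Rockafellar, 1976). The bound $\gamma=\Omega(1/(\epsilon n))$, which does not involve running time, appears in Bassily et al. (2023).

**Oracle lower bounds:** Our quadratic is a version of the chain of Nesterov (2004). We hide it by a random rotation, as in the parallel lower bounds of Woodworth et al. (2018) and Diakonikolas and Guzmán (2020). Amir et al. (2021) study generalization under full-batch oracles for non-smooth losses. Goujaud et al. (2023) use convex interpolation to build rotating trajectories of the heavy-ball method. In control theory, it is known that properties of single trajectories need not pass to differences of trajectories (Kulkarni and Safonov, 2002).

**Parallel and accelerated proximal methods:** Updating all time steps of a trajectory together is the idea of waveform relaxation (Lelarasmee et al., 1982). Our momentum scheme follows Güler (1992) and Beck and Teboulle (2009). For quadratics, $\sqrt{t\log(1/\delta)}$ is the familiar cost of simulating $t$ gradient steps to precision $\delta$ by polynomial approximation (Sachdeva and Vishnoi, 2014). That technique does not apply to general convex losses.

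## 3 Preliminaries

Let $\mathcal W$ be the closed unit ball of $\mathbb R^d$, and let $\Pi$ be the projection onto it. A dataset $S=(z_1,\dots,z_n)$ has empirical risk $R_S(w)=\frac1n\sum_i f(w;z_i)$. Two datasets are *neighbors* if they differ in one sample. A sample may represent any loss that satisfies the following assumption.

**Assumption 1.** The function $f(\cdot;z):\mathbb R^d\to\mathbb R$ is convex and $1$-smooth, and $\|\nabla f(w;z)\|\le1$ on $\mathcal W$.

**Definition 1.** A *$T$-round learner of width $q$* works in every dimension $d$. In each of $T$ rounds, it selects at most $q$ points of $\mathcal W$ and receives $R_S$ and $\nabla R_S$ at these points. It then outputs $A(S)\in\mathcal W$. Its choices are arbitrary measurable functions of a random seed and the earlier answers. The learner may depend on $n,T,\epsilon$ and $d$. The width is any finite number independent of $d$.

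**Definition 2.** A learner is *$\epsilon$-accurate* if $\mathbb E R_S(A(S))-\min_{\mathcal W}R_S\le\epsilon$ for all $d$ and $S$. It is *$\gamma$-stable* if
$$\mathbb E f(A(S);z)-\mathbb E f(A(S');z)\le\gamma$$
for all $d$, all neighbors $S,S'$ and all $z$.

Testing with linear losses shows that a $\gamma$-stable learner satisfies
$$\|\mathbb E A(S)-\mathbb E A(S')\|\le\gamma. \tag{1}$$
Throughout, $\Lambda=\log(\epsilon n)$. The PPM update with parameter $\eta$ is
$$\operatorname{prox}_S(y)=\arg\min_{w\in\mathcal W}\Big\{R_S(w)+\frac1{2\eta}\|w-y\|^2\Big\}.$$

## 4 Stability Analysis of Simultaneous Proximal Steps

Fix an integer $1\le k\le\Lambda$, and set
$$p=\lceil\Lambda/k\rceil,\qquad N=kp\le2\Lambda,\qquad \eta=\frac4{\epsilon pk^2}.$$
Our target is a trajectory of $k$ blocks of $p$ proximal steps, with momentum between blocks. It is defined by $v_0=0$ and $v_i=\operatorname{prox}_S(c_i(v))$ for $1\le i\le N$, where
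$$c_i(v)=\begin{cases}\Pi\big(v_{i-1}+\frac{j-2}{j+1}(v_{i-1}-v_{i-1-p})\big)&\text{if }i=(j-1)p+1,\ j\ge2,\\ v_{i-1}&\text{otherwise.}\end{cases}$$
For $k=1$ this is plain PPM.

*Simultaneous PPM* keeps estimates $v_i^{(r)}$ of the whole trajectory, with $v_i^{(0)}=0$ and $v_0^{(r)}=0$. In each epoch, for all $i$ in parallel, it starts at $v_i^{(r)}$ and runs $\lceil8\sqrt{1+\eta}\rceil$ accelerated projected gradient steps, as specified in Lemma 2, on
$$R_S(w)+\frac1{2\eta}\|w-c_i(v^{(r)})\|^2 .$$
The result is $v_i^{(r+1)}$. After $4N+\lceil\log_2(3\epsilon n)\rceil+1$ epochs, it outputs its estimate of $v_N$.

**Theorem 1.** Simultaneous PPM is deterministic, $\epsilon$-accurate and $\frac{5\cdot3^k}{\epsilon n}$-stable. Its width is at most $2\Lambda$, and its number of rounds is
$$O\Big(\Lambda+\sqrt{\frac{\Lambda}{k\epsilon}}\Big).$$

*Proof.* See Appendix A.2.

A single regularized problem with error $\epsilon$ has condition number of order $1/\epsilon$. With $k=1$, we replace it by about $\Lambda$ problems with condition number $O(1+1/(\epsilon\Lambda))$. Larger values of $k$ trade stability for speed.

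## 5 Stability Analysis of General Gradient-based Learners

We first describe the hard function. Let
$$\zeta(\theta)=\tfrac14\sin^2(\theta/2),\qquad\theta\in\mathbb C,$$
and let $\mathcal P_t$ be the space of real polynomials of degree less than $t$, with $\mathcal P_0=\{0\}$. We use the inner product
$$\langle x,y\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}x(\zeta(\theta))\,y(\zeta(\theta))\,d\theta,$$
and write $\zeta x$ for the polynomial $x$ multiplied by its variable.

For $1\le\lambda\le T/5$, put $u_0=\lambda/T$ and
$$\Omega=\big\{a\in\mathbb C:|a-u_0^2/2|\le u_0^2/2\big\}\cup\big\{\zeta(\theta):|\operatorname{Im}\theta|\le u_0,\ |\zeta(\theta)|\ge u_0^2\big\}.$$
This compact set contains $[0,1/4]$. Finally, let $H=\mathcal P_{T+1}\oplus\mathcal P_{T+1}$ and $Jx=(x,0)$.

**Theorem 2.** Let $\tau>0$ satisfy $544\,\tau^2Te^{9\lambda}\le1$. For every $a\in\Omega$, there are a linear isometry $J':\mathcal P_{T+1}\to H$ and a convex $\frac12$-smooth function $\Psi:H\to\mathbb R$ such that, for all $x,y\in\mathcal P_T$:

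1. $\Psi(Jx)=\Psi(J'x)=\frac12\langle x,\zeta x\rangle$, $\ \nabla\Psi(Jx)=J(\zeta x)$, and $\nabla\Psi(J'x)=J'(\zeta x)$.
2. $\|J1-J'1\|=2\tau$, and $\|Jx-J'y\|\ge\tau\max\{\|x\|,|x(a)|\}$.

*Proof.* See Appendix A.3.

The distance between the two subspaces records the complex number $x(a)$, and taking a gradient multiplies this number by $a$. Multiplication by $a=\alpha+i\beta$ is the descent ascent field of the game $\frac\alpha2u^2-\beta uv-\frac\alpha2v^2$. A stable minimizer must therefore behave stably on all of these games. This gives our main lower bound.

**Theorem 3.** There is a universal constant $c>0$ with the following property. If $\epsilon\le c$, $\epsilon n\ge1/c$ and $T\ge1/\sqrt\epsilon$, then every $\epsilon$-accurate, $\gamma$-stable, $T$-round learner of any width satisfies
$$\gamma\ge\frac c{\epsilon n}\exp\Big(\frac{c\,\min\{\Lambda,T\}}{\epsilon T^2}\Big).$$

*Proof.* See Appendix A.4.

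Substituting $\epsilon=C/T^2$ answers the Euclidean question of Attia and Koren (2022).

**Corollary 1.** Fix $C\ge1$. Let $T$ and $n/T^2$ be sufficiently large, with $n\le e^T$. Every $T$-round learner with error $C/T^2$ has
$$\gamma\ge c\Big(\frac{T^2}{Cn}\Big)^{1-c/C}.$$
In particular, no learner has both error $O(1/T^2)$ and stability $O(T^2/n)$.

## 6 Round Complexity of Stable Learning

The bounds of the last two sections match.

**Corollary 2.** Fix $C_0\ge15$, and let $1/\epsilon$ and $\epsilon n$ be sufficiently large in terms of $C_0$. The least number of rounds of an $\epsilon$-accurate and $C_0/(\epsilon n)$-stable learner is
$$\Theta\Big(\min\Big\{\sqrt{\frac{\log(\epsilon n)}{\epsilon}},\ \frac1\epsilon\Big\}\Big),$$
with constants depending only on $C_0$.

**Corollary 3.** Let $\gamma^*$ be the infimum of the stability of $\epsilon$-accurate $T$-round learners. There are universal $c,C>0$ such that, whenever $1/\epsilon\ge C$, $\epsilon n\ge C$ and $T\ge C\max\{\epsilon^{-1/2},\Lambda\}$,
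$$c\,(\epsilon n)^{-1+c/(\epsilon T^2)}\le\gamma^*\le C\,(\epsilon n)^{-1+C/(\epsilon T^2)}.$$

*Proofs.* See Appendix A.5.

Thus, running $s$ times longer than an accelerated method leaves a deficit of order $1/s^2$ in the exponent of $\epsilon n$.

**Remark 1.** The characterization counts rounds, and simultaneous PPM can use more gradients in total than the method of Attia and Koren. At width one and polynomial $n$, we show that an overhead of $\sqrt\Lambda$ is necessary, but we do not decide whether the full factor $\Lambda$ is. The lower bound uses a very large dimension, and it does not cover algorithms that inspect individual losses. It concerns stability and does not rule out generalization by other means.

## Appendix A: Proofs

### A.1 The Expansivity and Momentum Lemmas

**Lemma 1.** The map $\operatorname{prox}_S$ is non-expansive. For neighbors $S,S'$,
$$\|\operatorname{prox}_S(y)-\operatorname{prox}_{S'}(y')\|\le\|y-y'\|+2\eta/n.$$

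*Proof.* Let $w,w'$ be the two proximal points. Adding their optimality conditions gives
$$\|w-w'\|^2\le\langle y-y',w-w'\rangle-\eta\langle\nabla R_S(w)-\nabla R_{S'}(w'),w-w'\rangle.$$
Now use the monotonicity of $\nabla R_S$ and the bound $\|\nabla R_S(w')-\nabla R_{S'}(w')\|\le2/n$. The latter difference vanishes if $S=S'$. ∎

For convex $F$, call $\mathcal G:\mathcal W\to\mathcal W$ an *$h$-step* if
$$F(\mathcal Gy)-F(u)\le\frac{\|y-u\|^2-\|\mathcal Gy-u\|^2}{2h}\qquad\text{for all }y,u\in\mathcal W.$$
The proximal map is an $\eta$-step, by strong convexity of its objective. For $\ell$-smooth $F$, the projected gradient step of size $1/\ell$ is a $1/\ell$-step (Beck and Teboulle, 2009, Lemma 2.3). Taking $u=y$ shows that an $h$-step never increases $F$. By telescoping, its $p$-fold composition is therefore a $ph$-step.

**Lemma 2.** Let $\mathcal G$ be an $h$-step, and let $w^*$ minimize $F$ on $\mathcal W$. Starting from $w_{-1}=w_0\in\mathcal W$, set
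$$w_j=\mathcal G(\Pi y_j),\qquad y_j=w_{j-1}+\tfrac{j-2}{j+1}(w_{j-1}-w_{j-2}).$$
Then $F(w_k)-F(w^*)\le2\|w_0-w^*\|^2/(hk^2)$.

*Proof.* Put $t_j=(j+1)/2$, $D_j=F(w_j)-F(w^*)$ and $s_j=t_jw_j-(t_j-1)w_{j-1}$. Then $s_0=w_0$ and $t_jy_j-(t_j-1)w_{j-1}=s_{j-1}$. Apply the $h$-step inequality with $u=(1-1/t_j)w_{j-1}+w^*/t_j$. Convexity and $\|\Pi y_j-u\|\le\|y_j-u\|$ give
$$t_j^2D_j-t_j(t_j-1)D_{j-1}\le\frac{\|s_{j-1}-w^*\|^2-\|s_j-w^*\|^2}{2h}.$$
Sum over $j$, using $t_1=1$ and $t_j(t_j-1)\le t_{j-1}^2$. ∎

### A.2 Proof of Theorem 1

**The target trajectory.** The points $v_{jp}$ follow Lemma 2 with $\mathcal G=\operatorname{prox}_S^p$. Hence
$$R_S(v_N)-\min_{\mathcal W}R_S\le\frac2{p\eta k^2}=\frac\epsilon2.$$
Let $\Delta_j$ be the distance between the points $v_{jp}$ for two neighbors. Lemma 1 gives $\Delta_j\le2\Delta_{j-1}+\Delta_{j-2}+2p\eta/n$, with $\Delta_{-1}=\Delta_0=0$. By induction,
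$$\Delta_k\le(3^k-1)\frac{p\eta}{n}\le\frac{4\cdot3^k}{\epsilon n}.$$

**One epoch.** Each subproblem $F$ is $(1+1/\eta)$-smooth and $1/\eta$-strongly convex. Let $\hat v$ be its minimizer on $\mathcal W$, $w$ its starting point and $w^+$ the result. Lemma 2 for the projected gradient step, followed by strong convexity, gives
$$F(w^+)-F(\hat v)\le\frac{\|w-\hat v\|^2}{32\eta},\qquad\|w^+-\hat v\|\le\frac14\|w-\hat v\|. \tag{2}$$

Put $e_i^{(r)}=\|v_i^{(r)}-v_i\|$. By non-expansiveness, the minimizer of subproblem $i$ is within $3\max_{l<i}e_l^{(r)}$ of $v_i$. Thus
$$e_i^{(r+1)}\le\tfrac14e_i^{(r)}+4\max_{l<i}e_l^{(r)}.$$
Since $e_i^{(0)}\le1$, induction on $r$ yields $e_i^{(r)}\le16^i2^{-r}$.

**The output.** Both before and after the last epoch, all errors are at most $\delta=1/(3\epsilon n)$. The stability is therefore at most $\Delta_k+2\delta\le5\cdot3^k/(\epsilon n)$.

In the last epoch, subproblem $N$ starts within $4\delta$ of its minimizer. By (2), the output $w^+$ satisfies $F(w^+)\le F(v_N)+\delta^2/(2\eta)$. The quadratic terms of $F$ at these two points differ by at most $2\delta/\eta$, because both points and the center lie in $\mathcal W$. Hence
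$$R_S(w^+)-R_S(v_N)\le\frac{3\delta}\eta=\frac\epsilon4Nk\,e^{-\Lambda}\le\frac\epsilon2\Lambda^2e^{-\Lambda}\le\frac\epsilon2.$$
The width is $N$, there are $O(\Lambda)$ epochs, and $\eta\le4/(\epsilon k\Lambda)$. This gives the stated number of rounds. ∎

### A.3 Proof of Theorem 2

We use the convex extension theorem of Azagra et al. (2018); see Taylor et al. (2017) for finite sets. Suppose that values $f_v$ and vectors $g_v$ are prescribed on an arbitrary subset of a Euclidean space, and that every pair of its points satisfies
$$f_{v'}-f_v-\langle g_v,v'-v\rangle\ge\frac1{2\ell}\|g_v-g_{v'}\|^2. \tag{3}$$
Then some convex $\ell$-smooth function on the whole space has these values and gradients.

**Geometry of $\Omega$.** The map $\zeta$ is onto $\mathbb C$. For $\theta=\alpha+i\psi$,
$$4|\zeta|=\sin^2\tfrac\alpha2+\sinh^2\tfrac\psi2,\qquad2(|\zeta|-\operatorname{Re}\zeta)=\cos^2\tfrac\alpha2\,\sinh^2\tfrac\psi2.$$
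Consequently,
$$|\psi|\le4\sqrt{|\zeta|},\qquad\text{and}\qquad|\zeta|-\operatorname{Re}\zeta\le\psi^2/6\ \text{ if }|\psi|\le1. \tag{4}$$
On the disc in $\Omega$, we have $|b|^2\le u_0^2\operatorname{Re}b$. On the other part, $|b|\le\frac65\operatorname{Re}b$ and $|b|\le0.26$. So every $b\in\Omega$ equals $\zeta(\theta)$ for some $\theta$ with $|\operatorname{Im}\theta|\le4u_0$, and satisfies
$$|b|^2\le\min\{1/3,\ u_0^2+2|b|\}\operatorname{Re}b. \tag{5}$$

**Point evaluations.** For $h\in\mathcal P_T$, write $h(\zeta(\theta))=\sum_{|j|<T}h_je^{ij\theta}$, with $h_j=0$ for $|j|\ge T$. By Parseval's identity,
$$\mathcal E:=\langle h,\zeta h\rangle=\frac1{16}\sum_j|h_j-h_{j-1}|^2.$$
Let $b=\zeta(\theta)\in\Omega$. We have $16|b||h(b)|^2=\big|\sum_j(h_j-h_{j-1})e^{i(j-1/2)\theta}\big|^2$, where the sum has $2T$ terms. Cauchy–Schwarz gives $|b||h(b)|^2\le2Te^{8\lambda}\mathcal E$. Each $h_j$ is a sum of at most $T$ differences, so $|h_j|\le4\sqrt{T\mathcal E}$ and $|h(b)|^2\le64T^3e^{8\lambda}\mathcal E$. Since $1\le\lambda^2\le e^\lambda$,
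$$(u_0^2+2|b|)\,|h(b)|^2\le68\,Te^{9\lambda}\mathcal E. \tag{6}$$

**The second isometry.** Let $\omega$ be the law of $\zeta(\theta)$ for uniform $\theta\in[-\pi,\pi]$, plus a unit mass at $a$. It is supported on $\Omega$ and has total mass $2$. Define a symmetric operator $G$ on $\mathcal P_{T+1}$ by
$$\langle x,Gy\rangle=\tau^2\int\operatorname{Re}\big(\overline{x(b)}\,y(b)\big)\,d\omega(b).$$
Then $\langle x,Gx\rangle=\tau^2(\|x\|^2+|x(a)|^2)$. Cauchy–Schwarz on the Fourier coefficients gives $|x(a)|^2\le(2T+1)e^{8\lambda}\|x\|^2$, so $0\prec G\preceq I$. Set
$$J'x=\big((I-G)x,\ (2G-G^2)^{1/2}x\big).$$
This is an isometry. Using $G\preceq I$,
$$\|Jx-J'y\|^2=\|x-y\|^2+2\langle x,Gy\rangle\ge\langle x,Gx\rangle+\langle y,Gy\rangle.$$
This proves part 2 and shows that the two ranges meet only at $0$.

**The extension.** Prescribe the data of part 1 on $J\mathcal P_T\cup J'\mathcal P_T$. We check (3) with $\ell=1/2$. Take $v=Jx$ and $v'=J'y$, and put $h=y-x$. The opposite order is symmetric. The left side of (3) minus its right side equals
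$$\tfrac12\langle h,\zeta h\rangle-\|\zeta h\|^2+\langle\zeta x,G(y-2\zeta y)\rangle. \tag{7}$$
For two points in the same subspace, the last term is absent. The first two terms sum to at least $\mathcal E/4$.

The last term is $\tau^2$ times the $\omega$-integral of
$$\operatorname{Re}\big[\bar b(1-2b)\,\overline{x(b)}\,(x(b)+h(b))\big].$$
By (5), $\operatorname{Re}[\bar b(1-2b)]\ge\frac13\operatorname{Re}b$ and $|1-2b|\le1$. For $b\ne0$, the integrand is therefore at least
$$\tfrac13\operatorname{Re}b\,|x(b)|^2-|b||x(b)||h(b)|\ \ge\ -\frac{3|b|^2}{4\operatorname{Re}b}|h(b)|^2\ \ge\ -68\,Te^{9\lambda}\mathcal E,$$
by (5) and (6). It vanishes at $b=0$. Thus (7) is at least $(\frac14-136\tau^2Te^{9\lambda})\mathcal E\ge0$. ∎

### A.4 Proof of Theorem 3

We need two lemmas. The first says that a polynomial with a narrow peak on the real interval must be large somewhere on $\Omega$.

**Lemma 3.** Let $1\le m\le T$, and let $x\in\mathcal P_T$ satisfy $\|x\|\le1$ and $B:=\max_{[0,1/4]}|x|\ge\sqrt m/64$. For a universal $c_0>0$,
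$$K:=\max_\Omega|x|\ge B\exp\big(c_0\lambda m^2/T^2-1\big).$$

*Proof.* Let $X=x\circ\zeta$, and note that $K\ge B$. Since $X$ is a trigonometric polynomial of degree less than $T$, the maximum principle gives $|X(\theta)|\le Be^{T|\operatorname{Im}\theta|}$.

Use the coordinate $z=1-2b/u_0^2$. For $|z|\le1$ we have $b\in\Omega$, so $|x(b)|\le K$. For $|z|=e$ we have $|b|\le2u_0^2$, so (4) gives $|x(b)|\le Ke^{6\lambda}$. By Hadamard's three-circles theorem, $|x(b)|\le K|z|^{6\lambda}$ for $1\le|z|\le e$.

Fix $0<u\le u_0$, and let $b=\zeta(\theta)$ with $|\operatorname{Im}\theta|\le u$. If $|b|\ge u_0^2$, then $b\in\Omega$. Otherwise, (4) gives
$$|z|^2\le1+\frac{4(|b|-\operatorname{Re}b)}{u_0^2}\le1+\frac{u^2}{u_0^2}\le2.$$
In both cases,
$$|X(\theta)|\le Ke^{3T^2u^2/\lambda}\le Be^M,\qquad M:=1+\log(K/B)+3T^2u^2/\lambda.$$

On the real line, $|X|\le B$. The three-lines theorem then gives $|X|\le eB$ for $|\operatorname{Im}\theta|\le u/M$, and Cauchy's estimate gives $|X'|\le eBM/u$ on the real line. So $|X|\ge B/2$ on an interval of length $u/(eM)$, and
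$$1\ge\|x\|^2\ge\frac{uB^2}{8\pi eM}.$$
Thus $M\ge c_1um$ for a universal $c_1\in(0,1)$. The choice $u=c_1m\lambda/(6T^2)\le u_0$ proves the lemma with $c_0=c_1^2/12$. ∎

The second lemma modifies $\Psi$ so that a query near the known directions reveals only one new direction. Let $V_t=J\mathcal P_t$ and $V'_t=J'\mathcal P_t$, with orthogonal projections $P_t$ and $P'_t$.

Let $\mathcal C(\kappa)$ be the class of functions $g$ for which $g+\frac\kappa2\|\cdot\|^2$ and $\frac{1/2+\kappa}2\|\cdot\|^2-g$ are convex. Equivalently, $g$ has a Lipschitz gradient and its Hessian lies between $-\kappa I$ and $(\frac12+\kappa)I$ almost everywhere. This class is closed under composition with orthogonal projections.

**Lemma 4.** In the setting of Theorem 2, let $0<\mu\le1/2$ and $\epsilon>0$. There are $\widetilde\Psi\in\mathcal C(\mu)$ and $\rho>0$ such that:

1. $|\widetilde\Psi-\Psi|\le\epsilon$ everywhere, and $\widetilde\Psi$ vanishes near $0$.
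2. For $0\le t<T$, we have $\widetilde\Psi(v)=\widetilde\Psi(P_{t+1}v)$ whenever $\operatorname{dist}(v,V_t)<\rho$. The same holds for $V'_t$ and $P'_{t+1}$.
3. Neither $\rho$ nor the restriction of $\widetilde\Psi$ to $V_T$ depends on $a$.

*Proof.* **Blending.** Let $\beta=\mu/(10T)$. There is $\vartheta\in(0,1)$, depending only on $\beta$, with the following property. For each $r>0$, there is a smooth $\chi_r:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\vartheta r]$, vanishes on $[r,\infty)$, and satisfies $s|\chi_r'(s)|+s^2|\chi_r''(s)|\le\beta$. To construct it, compose a fixed smooth step function with a small multiple of $\log(s/r)$.

Suppose that $g_1,g_2\in\mathcal C(\kappa)$, with $\kappa\le1/2$, have equal values and gradients on a subspace $V$. Their *blend along $V$ with radius $r$* is
$$g=g_1+\chi_r(s)(g_2-g_1),\qquad s=\operatorname{dist}(\cdot,V).$$
We have $\|\nabla(g_2-g_1)\|\le2s$ and $|g_2-g_1|\le s^2$. As a function on $H$, $\chi_r(s)$ has gradient norm at most $\beta/s$ and Hessian norm at most $\beta/s^2$. The Hessian of $g$ is therefore within $5\beta$ of a convex combination of the Hessians of $g_1$ and $g_2$. Thus $g\in\mathcal C(\kappa+5\beta)$ and $|g-g_1|\le r^2$.

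We will perform fewer than $2T$ blends, each of radius at most $r_0=\sqrt{\epsilon/(2T)}$. This ensures $\widetilde\Psi\in\mathcal C(\mu)$ and $|\widetilde\Psi-\Psi|\le\epsilon$.

**The origin.** First blend $\Psi$ with $g_2=0$ along $\{0\}$, with radius $r_0$. The result $g$ vanishes on the ball $\mathcal B$ of radius $\vartheta r_0$. Its gradient at $v$ is a combination of $v$ and $\nabla\Psi(v)$, so
$$\nabla g(V_j)\subseteq V_{j+1}\qquad(0\le j<T), \tag{8}$$
and likewise for the primed subspaces. Choose $r>0$ with $r+2r/\tau\le\vartheta r_0$. By part 2 of Theorem 2, any point within $r$ of both $V_T$ and $V_T'$ lies in $\mathcal B$.

**The unprimed subspaces.** For $t=1,\dots,T-1$ in order, blend the current $g$ with $g\circ P_{t+1}$ along $V_t$, with radius $r$. By (8), the two functions have equal values and gradients on $V_t$. The blend preserves (8), because its gradient at $v\in V_j$ is a combination of $\nabla g(v)$, $P_{t+1}\nabla g(P_{t+1}v)$ and $v-P_tv$, all of which lie in $V_{j+1}$.

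After blend $t$, part 2 holds for $V_t$ with $\rho=\vartheta r$. For $t=0$ it holds because $g$ vanishes on $\mathcal B$. A later blend $t'>t$ does not change $g$ on the $\rho$-neighborhood of $V_t$. Indeed, $P_{t'+1}$ maps this neighborhood into itself, so $g(P_{t'+1}v)=g(P_{t+1}v)=g(v)$ there.

**The primed subspaces.** The preceding blends change $g$ only outside $\mathcal B$ and within $r$ of $V_T$. They therefore leave the open $r$-neighborhood of $V_T'$ untouched, and we can repeat the procedure for the subspaces $V'_t$. For the same reason, this leaves the open $r$-neighborhood of $V_T$ untouched. Parts 1 and 2 follow.

The cutoffs and $\Psi|_{V_T}$ do not depend on $a$. On $V_T$, the origin blend and the unprimed blends use only earlier values on $V_T$, and the primed blends have no effect. This proves part 3. ∎

*Proof of Theorem 3.*

**Step 1: A bound without rounds.** Let $S_\pm$ contain $j=\lceil2\epsilon n\rceil$ copies of the loss $\pm w_1$, with all other losses zero. Accuracy forces the first coordinates of $\mathbb EA(S_+)$ and $\mathbb EA(S_-)$ to be at most $-1/2$ and at least $1/2$, respectively. Applying (1) $j$ times gives $\gamma\ge1/(3\epsilon n)$.

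**Step 2: Parameters.** Set
$$m=\Big\lfloor\frac1{8\sqrt\epsilon}\Big\rfloor,\quad\mu=m^{-2},\quad\sigma=m^{-3/2},\quad\tau=\frac1{8n\sigma},\quad\lambda=\frac{\min\{\Lambda,T\}}5.$$
For small $c$, we have $4\le m\le T$, $\lambda\ge1$ and $\frac1{256}\le\epsilon m^2\le\frac1{64}$.

If $T^2>\lambda m^2$, then $\min\{\Lambda,T\}/(\epsilon T^2)\le1280$, and Step 1 proves the theorem. So assume $T\le m\sqrt\lambda$. Then
$$544\tau^2Te^{9\lambda}\le\frac{9m^4e^{10\lambda}}{n^2}\le9\epsilon^2m^4\le1.$$
Hence Theorem 2 and Lemma 4 apply for every $a\in\Omega$.

**Step 3: The datasets.** Let $U:H\to\mathbb R^d$ be a uniformly random linear isometry, independent of the learner's seed. Define
$$f(w)=\widetilde\Psi(U^\top w)+\frac\mu2\|w\|^2-\sigma\langle J1,U^\top w\rangle,\qquad f'(w)=f(w)-n\sigma\langle J'1-J1,U^\top w\rangle.$$
Both functions are convex and $(\frac12+2\mu)$-smooth. On $\mathcal W$, their gradients have norm at most $\frac12+2\mu+\sigma+2n\sigma\tau\le1$. So both satisfy Assumption 1.

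Let $S$ consist of $n$ copies of $f$, and obtain $S'$ by replacing one copy with $f'$. Then $R_S=f$, and $R_{S'}$ is given by the formula for $f$ with $J'1$ in place of $J1$.

**Step 4: Each run stays near its own subspace.** Consider an *ideal run* on $S$, in which round $t$ is answered using $\widetilde\Psi\circ P_t$ in place of $\widetilde\Psi$. Since $J1\in V_1$, the first $t$ rounds of answers depend on $U$ only through $UP_t$.

Condition on the seed and on $UP_t$. For a unit vector $e\perp V_t$, the vector $Ue$ is uniform on the unit sphere of a $(d-t)$-dimensional space. Each query $w$ of round $t+1$ therefore satisfies
$$\mathbb E\operatorname{dist}(U^\top w,V_t)^2\le\frac{2T+2}{d-T}.$$
If all these distances are below $\rho$, then Lemma 4 shows that the ideal and true objectives agree on a neighborhood of each query. The two runs then coincide, by induction on the round. By Markov's inequality and a union bound, they differ with probability at most $\xi/2$, where
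$$\xi=\frac{2qT(2T+2)}{\rho^2(d-T)}.$$

Let $\hat w$ be the ideal output. For $e\perp V_T$, the vector $Ue$ has mean zero given the seed and $UP_T$. Hence $\mathbb E[U^\top\hat w]=Jx$ for some $x\in\mathcal P_T$ with $\|x\|\le1$. By part 3 of Lemma 4, *neither $x$ nor $\xi$ depends on $a$*.

The same argument on $S'$ gives some $x'\in\mathcal P_T$, which may depend on $a$. Since all outputs lie in the unit ball,
$$\|\mathbb E[U^\top A(S)]-Jx\|\le\xi,\qquad\|\mathbb E[U^\top A(S')]-J'x'\|\le\xi.$$
Apply (1) for each fixed $U$ and average. By part 2 of Theorem 2,
$$\tau|x(a)|\le\|Jx-J'x'\|\le\gamma+2\xi\qquad\text{for every }a\in\Omega. \tag{9}$$

**Step 5: Accuracy forces a peak.** Take $d$ large enough that $\xi\le\epsilon$, and fix any $a\in\Omega$. The function
$$\varphi(v)=\Psi(v)+\frac\mu2\|v\|^2-\sigma\langle J1,v\rangle$$
is convex and $1$-Lipschitz on the unit ball. It satisfies $\varphi(U^\top w)\le R_S(w)+\epsilon$ and $R_S(Uv)\le\varphi(v)+\epsilon$. Accuracy and Jensen's inequality thus give
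$$\varphi(Jx)\le\varphi(Jy)+4\epsilon\qquad\text{for all }y\in\mathcal P_T\text{ with }\|y\|\le1.$$

Choose $y\in\mathcal P_m$ with $y(\zeta(\theta))=m^{-1/2}\sum_{|j|<m}(1-|j|/m)e^{ij\theta}$. Then $\|y\|\le1$, $\langle1,y\rangle=m^{-1/2}$ and $\langle y,\zeta y\rangle=1/(8m^2)$. So $\varphi(Jy)\le-7/(16m^2)$, and therefore $\varphi(Jx)\le-3/(8m^2)$.

On the other hand, let $B=\max_{[0,1/4]}|x|$. For $b\in(0,1/4]$,
$$\tfrac12b\,x(b)^2-\sigma x(b)\ge-\min\{\sigma B,\ \sigma^2/(2b)\}.$$
Since $\zeta(\theta)\ge\theta^2/(4\pi^2)$ on $[-\pi,\pi]$,
$$\varphi(Jx)\ge-\frac1\pi\int_0^\infty\min\Big\{\sigma B,\frac{2\pi^2\sigma^2}{\theta^2}\Big\}\,d\theta=-2\sqrt{2\sigma^3B}\ge-3\sqrt{\sigma^3B}.$$
Comparing the two bounds gives $B\ge\sqrt m/64$.

**Step 6: Conclusion.** Lemma 3 and (9) yield
$$\gamma+2\xi\ge\tau\max_\Omega|x|\ge\frac{m^2}{512\,e\,n}\exp\Big(\frac{c_0\lambda m^2}{T^2}\Big).$$
Let $d\to\infty$ and use $m^2\ge1/(256\epsilon)$. ∎

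### A.5 Proofs of Corollaries 2 and 3

*Corollary 2.* If $\Lambda\le1/\epsilon$, then $\Lambda\le\sqrt{\Lambda/\epsilon}$, and Theorem 1 with $k=1$ gives the upper bound. Otherwise, take $T=\lceil1/(2\epsilon)\rceil$ projected gradient steps of size $1$ from the origin. Their composition is a $T$-step, so the error is at most $1/(2T)\le\epsilon$. Each step is non-expansive (Hardt et al., 2016), so the stability is at most $2T/n\le2/(\epsilon n)$.

For the lower bound, regard a $T$-round learner as a $T'$-round learner, where $T'=\max\{T,\lceil\epsilon^{-1/2}\rceil\}$. Theorem 3 gives $\min\{\Lambda,T'\}=O(\epsilon T'^2)$, and hence $T'=\Omega(\min\{\sqrt{\Lambda/\epsilon},1/\epsilon\})$. When $\Lambda$ and $1/\epsilon$ are large enough, this exceeds $\lceil\epsilon^{-1/2}\rceil$, so $T=T'$. ∎

*Corollary 3.* The lower bound is Theorem 3 with $\Lambda\le T$. For the upper bound, write the number of rounds in Theorem 1 as at most $C_1(\Lambda+\sqrt{\Lambda/(k\epsilon)})$, and choose $k=\lceil4C_1^2\Lambda/(\epsilon T^2)\rceil$. For large $C$, we have $1\le k\le\Lambda$, and the method uses at most $T$ rounds. Its stability is at most
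$$\frac{5\cdot3^k}{\epsilon n}\le15\,(\epsilon n)^{-1+5C_1^2/(\epsilon T^2)}.$$
∎
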